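# When Exclusion Can Be Priced in Adaptive Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction ensembles that pay by leave-one-out contribution can use the same measurement to decide who is served. Recent work shows that a contributor who values serving weight can then frame an honest peer, and leaves open whether any exclusion rule is incentive-sound. We answer this in that work's pooled-component model, with $n$ agents, bounded label delay and no discounting. Let a coalition of size $k$ tolerate marginals down to $-\epsilon/(k(k-1))$. Let $\alpha$ scale the payments and $\chi$ bound the value of weight. Call a rule *sound* if it enforces this standard, leaves truthful pools alone and loses no accuracy.

For binary Brier loss and $0<\epsilon<1/8$, every sound rule can be gamed when $\alpha\epsilon<(1-2/\sqrt n)\chi$. If its exclusions are permanent and $n\ge3$, it can be gamed at every $\alpha$ when components drift. Conversely, for every bounded proper loss and $0<\epsilon\le1$, we give an efficient, reversible sound rule. When $\alpha\epsilon\ge\chi$, no unilateral deviation from truthful play gains more than $\chi\delta$ over the whole horizon, and $\delta$ enters the statistical error only logarithmically. Under Brier loss the rule benches $O(\min\{n,f^2/\epsilon\})$ agents on average against $f$ deviators, which is optimal for $16\epsilon\le f\le n/4$.

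We also show that permanent zero-tolerance monitors fail on broad classes of stationary pools. One agent who sees its peers' forecasts can exclude all the others in any nondegenerate exchangeable pool. Two can exclude all but one in any pool of distinct forecasters that leaves them room to exaggerate.

## 1 Introduction

A natural way to maintain an ensemble is to stop serving contributors whose leave-one-out marginal is negative. Anonymous (2026), hereafter the source paper, studies this practice when contributors are paid for their marginals and also value being served. It shows that a deviator can have an honest peer excluded while its own monitor stays silent. Recomputing marginals among the survivors does not repair this: at every $n\ge3$, exclusions cascade on a profile with three informative agents.

Two questions remain there. Repeated framing is shown to reach monopoly only on a grid at $n=3$. And no incentive-sound exclusion rule is known, since the paper's trust region does not cover exclusion. We show how far the attack extends, and determine what a sound rule costs.

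**Contributions.**

- **Takeover (Section 3).** Under Brier loss, framing reaches monopoly at every $n$, against every safe and consistent permanent monitor. This holds in nondegenerate exchangeable pools and, under a range condition, in generic constant binary pools. Under a range condition, two colluders need no structure in the joint law beyond distinct forecasters (Theorem 1).
- **Lower bounds for every sound rule (Section 4).** In the binary Brier model, zero tolerance lets an arbitrarily small lie reduce the served ensemble to one agent. A small positive tolerance $\epsilon$ requires $\alpha\epsilon\ge(1-2/\sqrt n)\chi$. Permanent exclusion cannot be priced at all when components drift (Theorem 2).
- **A matching rule (Section 5).** A random walk over coalitions, driven by betting accounts, makes $\alpha\epsilon\ge\chi$ sufficient against unilateral deviations, up to an arbitrarily small total gain (Theorem 3). It keeps the source paper's payments and needs no knowledge of individual stakes.

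## 2 A repeated mechanism with exclusion

### 2.1 Primitives and timeline

Agents $N=\{1,\dots,n\}$, $n\ge2$, act in rounds $t=1,\dots,H$. An array of components $b_{j,t}\in\Delta^{K-1}$ is fixed or drawn in advance. In the *pooled-component model*, given this array and all earlier events, the label $y_t$ has law
$$p_t=\tfrac1n\textstyle\sum_j b_{j,t}.$$
Agent $j$ reports $r_{j,t}\in\Delta^{K-1}$ before $y_t$ is drawn, and is *truthful* if $r_{j,t}=b_{j,t}$. Deviators may know the whole array. The platform has $y_t$ from round $t+D+1$ on.

The platform serves the mean report $\bar r_{S_t,t}$ of a nonempty coalition $S_t$. The other agents are *benched*. An *exclusion rule* chooses $S_t$ from anything it has observed, including current reports, and may randomize. It is *permanent* if $S_{t+1}\subseteq S_t$ always.

Fix a proper loss $\ell$ with values in $[0,1]$. The Brier loss is $\frac12\|q-e_y\|^2$, or $(q-y)^2$ in binary notation. Write
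$$L_t(S)=\ell(\bar r_{S,t},y_t),\qquad \Delta_{j,t}(S)=L_t(S\setminus j)-L_t(S)\quad(j\in S,\ |S|\ge2).$$

### 2.2 Utility and distortion

Benched agents keep reporting and are paid on the full pool, as in the source paper's serve-only semantics. Agent $i$ has a private stake $\chi_i\in[0,\chi]$ and utility
$$U_i=\alpha\,\mathbb E\sum_t\Delta_{i,t}(N)+\chi_iV_i,\qquad V_i=\mathbb E\sum_t\frac{\mathbf 1\{i\in S_t\}}{|S_t|}.$$
The *distortion* of a strategy profile is
$$\mathcal X=\mathbb E\sum_t\big[L_t(N)-\ell(p_t,y_t)\big]\ge0 .$$

A lone deviator $i$ cannot affect $L_t(N\setminus i)$, so **it loses exactly $\alpha\mathcal X$ in payments**. Under Brier loss $\mathcal X=\mathbb E\sum_t\frac12\|\bar r_{N,t}-p_t\|^2$. Hence $f$ deviators cause $\mathcal X\le f^2H/n^2$.

### 2.3 Sound rules

Marginals in a well-specified coalition of size $k$ scale as $1/k^2$. We therefore measure tolerance by
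$$\gamma_k=\frac{\epsilon}{k(k-1)}=\frac{\epsilon}{k-1}-\frac{\epsilon}{k}.$$

**Definition 1.** A family of rules, one for each $H$, is *$\epsilon$-sound* if the following hold. The $o(H)$ terms are uniform over arrays, strategies and $T\le H$, with $n,D,\epsilon$ fixed.

- **(R1) Safety.** If everyone is truthful, $\mathbb E\,\#\{t:S_t\ne N\}=o(H)$.
- **(R2) No harm.** $\mathbb E\sum_{t\le T}[L_t(S_t)-L_t(N)]\le o(H)$.
- **(R3) Power.** For every $j$ and every $k\ge2$,
$$\mathbb E\sum_{t\le T}\mathbf 1\{j\in S_t,\ |S_t|=k\}\,\big(-\Delta_{j,t}(S_t)-\gamma_k\big)\le o(H).$$

Condition (R3) says that no served agent persistently harms its coalition by more than the tolerance. The source paper's threshold corresponds to $\epsilon=0$. A $0$-sound rule is $\epsilon$-sound for every $\epsilon>0$.

## 3 Permanent monitors can be taken over

A *monitor* is a permanent rule that starts from $N$, announces $S_t$ before each round, and has two properties. Conditional means below are given the earlier rounds.

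- *Safe:* with probability at least $1-\delta$, no agent is excluded before $\Delta_{j,t}(S_t)$ has had a negative conditional mean in some round.
- *Consistent:* almost surely, the coalition does not stay fixed forever while some member's conditional mean stays below a negative constant.

The source paper's e-detector, coupled to its reference exclusion, has both properties by its safety-and-delay lemma. We stop once a single agent remains.

**Theorem 1 (Takeover).** *Assume Brier loss, an unbounded horizon and component vectors that are i.i.d. across rounds. The deviators know their law and see the current components. Fix any monitor. In each case below, the deviators keep their own conditional means nonnegative throughout. With probability at least $1-\delta$ they reach the stated outcome in finitely many rounds.*

*(a) **Exchangeable pools.** Suppose the components are exchangeable across agents and not almost surely equal. Then any one agent can exclude all the others.*

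*(b) **Constant binary pools.** Suppose the errors $w_j=b_j-p$ are constant, distinct and nonzero. Let $M=\max_j|w_j|$, and assume $p\pm\frac52M\in[0,1]$. Then any agent whose truthful marginal is at least $1/4$ of the largest can exclude all the others. No smaller constant works for all $n$.*

*(c) **General pools.** Suppose two agents collude and no two honest components are almost surely equal. Assume $\bar b_S\pm2(b_j-\bar b_S)\in\Delta^{K-1}$ almost surely, for all honest sets $S$ and $j\in S$. Then the pair can exclude all but at most one honest agent.*

*Proof kernel.* In (a) the deviator echoes one victim at a time. In (b) it chooses victims so that the survivors' total error stays away from zero, which keeps its own report useful. In (c) the colluders report on opposite sides of the honest mean, so each appears to correct the other. Full proofs: Appendix A. □

The range condition in (c) holds, for example, for all binary pools with forecasts in $[0.4,0.6]$. The colluders make no use of their own components.

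## 4 What every sound rule must concede

A rule could use the whole transcript, randomize, or readmit agents. The next theorem covers all of these options.

**Theorem 2 (Lower bounds).** *Assume binary Brier loss, and fix an $\epsilon$-sound rule. In (a)–(c) the components are constant.*

*(a) **Zero tolerance collapses.** Let $\epsilon=0$. There are pools in which an arbitrarily small misreport by one agent makes $|S_t|=1$ in all but $o(H)$ rounds, in expectation.*

*(b) **The price.** Let $0<\epsilon\le1/8$ and $n\ge5$. There is a pool and a unilateral deviation with $\mathcal X=\Theta(H)$ that raises the deviator's weight $V_i$ by at least*
$$\big(1-2/\sqrt n\big)\,\mathcal X/\epsilon-o(H).$$
*So if $\alpha\epsilon<(1-2/\sqrt n)\chi$, an agent with stake $\chi$ gains $\Omega(H)$ by lying.*

*(c) **Collateral exclusions.** Let $0<16\epsilon\le f\le n/4$. There is a pool in which $f$ deviators make the expected number of benched honest agents, averaged over rounds, at least*
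$$\tfrac12\big\lfloor\min\{n/4,\ f^2/(16\epsilon)\}\big\rfloor-o(1).$$

*(d) **Permanence has no price.** Suppose the rule is permanent, $0\le\epsilon<1/8$ and $n\ge3$. For every $\xi>0$ and all large $H$, there is a time-varying array and a unilateral deviation with*
$$\mathcal X\le\xi H\qquad\text{and}\qquad V_i\ge(1-1/n)H.$$
*So for every $\alpha$, an agent with a positive stake gains $\Omega(H)$ by lying.*

*Proof kernel.* In every construction, the deviators' true components cancel the errors of some honest agents. The deviators withhold them and report $p_t$. The honest agents then look harmful, and the rule must bench them. In (b) the deviator cannot be told apart from truthful agents whose component is $p_t$. In (d) it withholds against one victim after another. Full proofs: Appendix B. □

Part (b) shows that zero tolerance has no finite price when $n\ge5$. Its weight bound does not depend on the payment rule. Any other payment rule must therefore charge the deviator at least $\chi$ times that amount. Appendix B.5 gives a bound of the same order for rules with fractional weights.

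## 5 Reversible exclusion attains the price

The idea is to bench agents only when the resulting gain in accuracy pays for the extra weight that the survivors receive. A deviator can create such a gain only by distorting the pool, and its payments fall by $\alpha$ times that distortion.

### 5.1 The benching walk

Define the penalized loss
$$G_t(S)=L_t(S)+\epsilon/|S|.$$
For each agent $j$ and each $k\in\{2,\dots,n\}$ there are two *moves*. The drop move removes $j$ from any coalition of size $k$ that contains it. The add move inserts $j$ into any coalition of size $k-1$ that lacks it. A move leaves all other coalitions unchanged. Let $E$ be the set of these $2n(n-1)$ moves, and put
$$g_{e,t}=G_t(S_t)-G_t(e(S_t)).$$
For a drop move, $g_{e,t}$ is exactly the summand in (R3).

Fix $\epsilon,\delta\in(0,1]$ and set
$$\kappa=\frac{\delta\epsilon}{n^2},\qquad \Gamma=(D+1)\log\frac{4n^4(D+1)H}{\delta\epsilon},\qquad \eta=\min\Big\{\frac13,\ \frac23\sqrt{\Gamma/H}\Big\}.$$
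Keep $D+1$ ledgers. Each holds one account $W_e$ per move, opened at $w_0=\kappa/((D+1)|E|)$. These accounts are statistics and are never paid out. Round $t$ uses ledger $t\bmod(D+1)$, whose earlier rounds have all settled.

1. After the reports are in, set $\lambda_e=\eta W_e$ and $\Lambda=\sum_e\lambda_e$.
2. Start at $N$. With probability $1/(1+\Lambda)$, stop and serve the current coalition. Otherwise apply a move drawn with probabilities $\lambda_e/\Lambda$, and repeat.
3. When $y_t$ arrives, multiply each $W_e$ in this ledger by $1+\eta g_{e,t}$.

Each account bets that its move would help. Its wealth sets the rate at which that move is made.

### 5.2 Theorem 3: soundness and incentives

**Theorem 3 (Priced exclusion).** *Let $\ell$ be any proper loss with values in $[0,1]$. Parts (a) and (b) hold for every $T\le H$ and for arbitrary reports and labels, which may depend on the past but not on the current draw of $S_t$.*

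*(a) **Benching pays for itself.***
$$\mathbb E\sum_{t\le T}\big[L_t(S_t)-L_t(N)\big]+\epsilon\,\mathbb E\sum_{t\le T}\Big[\frac1{|S_t|}-\frac1n\Big]\le\kappa .$$

*(b) **No drop or readmission helps.** $\ \mathbb E\max_{e\in E}\sum_{t\le T}g_{e,t}\le3\sqrt{\Gamma H}$.*

*In the pooled-component model, the following also hold.*

*(c) **Safety.** Under truthful play, $\mathbb E\,\#\{t:S_t\ne N\}\le\delta$. Hence the rule is $\epsilon$-sound.*

*(d) **Incentives.** Every unilateral deviation from truthful play satisfies*
$$U_i(\text{deviation})-U_i(\text{truthful})\le\chi_i\delta-(\alpha-\chi_i/\epsilon)\,\mathcal X .$$
*In particular, $\alpha\epsilon\ge\chi$ limits the total gain to $\chi\delta$.*

*(e) **Collusion.** Under Brier loss and any $f$ deviators, $\mathbb E\sum_t(n-|S_t|)\le f^2H/\epsilon+\delta$.*

*The walk takes at most $\frac43\sqrt{\Gamma H}$ steps per round in expectation.*

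*Proof kernel.* The walk is built so that the accounts' expected winnings in round $t$ equal $G_t(N)-\mathbb E\,G_t(S_t)$. Total wealth starts at $\kappa$ and stays positive, which gives (a). Its expectation grows at most linearly, so no account can compound for long, which gives (b). Properness turns (a) into a bound of $(\mathcal X+\kappa)/\epsilon$ on any agent's excess weight. Full proof: Appendix C. □

For binary Brier loss and $0<\epsilon\le1/8$, Theorems 2(b) and 3(d) locate the critical payment scale:
$$\Big(1-\frac2{\sqrt n}\Big)\frac\chi\epsilon\ \le\ \alpha_{\rm critical}\ \le\ \frac\chi\epsilon .$$
Here $\alpha_{\rm critical}$ is the infimum of the scales at which some $\epsilon$-sound rule limits every unilateral gain to $o(H)$. It stays bounded as the pool grows.

Theorems 2(c) and 3(e) also match up to a constant. At fixed $\epsilon>0$, benching a constant fraction of the pool takes $\Theta(\sqrt{\epsilon n})$ deviators against the best sound rule. Against the monitors of Theorem 1 it takes one or two.

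The add moves in (b) protect benched agents as well. Averaged over the rounds an agent is out, its marginal on readmission would have been below minus the tolerance, up to the statistical error.

## 6 Related work, limitations, and conclusion

**Related work.** The model, framing, reference exclusion and the echo deviation come from Anonymous (2026), whose mechanism originates with Wang (2026). Dropping forecasters with negative leave-one-out contribution goes back at least to Budescu & Chen (2015). Pejó et al. (2026) lower a chosen client's score experimentally in single rounds of federated learning, and Gao et al. (2026) inflate the attacker's own score. Theorem 1 concerns repeated exclusion while the attacker's own marginal stays nonnegative.

Known stakes can be cancelled by compensation (Boutilier, 2012; Zhou et al., 2026). Lovén & Tarkoma (2026) design approval rules against a fixed score for one reporter. Freeman et al. (2020) and Komiyama et al. (2025) obtain truthful expert selection when agents report their own beliefs about the label. Here stakes are private and reports are complementary components. Charging everyone for a fault that cannot be attributed is the idea of Holmström (1982).

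The benching walk combines several known tools:

- Regret against single-coordinate changes is the local regret of Bowling & Zinkevich (2012).
- Playing a stationary distribution follows Blum & Mansour (2007).
- The account update is Prod (Cesa-Bianchi et al., 2007), and controlling a bettor's wealth follows defensive forecasting (Vovk et al., 2005).
- Constant regret to a default appears in Even-Dar et al. (2008).
- Interleaved ledgers are due to Weinberger & Ordentlich (2002).

What we add is the balance in Theorem 3(a), its use as an incentive constraint, and the matching lower bounds.

**Limitations.** Truthfulness holds up to $\chi\delta$, and only against unilateral deviations. Colluders can still inflate each other's leave-one-out payments. The incentive claims need correct specification, which the source paper finds violated on its raw traces; Theorem 3(a,b) does not need it. The coalition must stay secret until reports are in. The power bound resolves margins of order $\epsilon/n^2$ only when $H\gg\Gamma n^4/\epsilon^2$, the same dependence on $n$ as the source paper's detector. We report no experiments.

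**Conclusion.** In the pooled-component model with binary Brier loss, exclusion can be made incentive-sound, but it has to be reversible and tolerate slightly negative marginals. For small tolerances and large pools, the required payment scale is asymptotically the allocation stake divided by the tolerance.

## References

- Anonymous. When stagewise truthfulness fails to compose in adaptive ensembles. Submitted to ICLR 2027, 2026.
- A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 8, 2007.
- C. Boutilier. Eliciting forecasts from self-interested experts: scoring rules for decision makers. *AAMAS*, 2012.
- M. Bowling and M. Zinkevich. On local regret. *ICML*, 2012.
- D. Budescu and E. Chen. Identifying expertise to extract the wisdom of crowds. *Management Science*, 61(2), 2015.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.
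- E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72, 2008.
- R. Freeman, D. Pennock, C. Podimata and J. Wortman Vaughan. No-regret and incentive-compatible online learning. *ICML*, 2020.
- X. Gao, B. Hui, M.-T. Sun and W.-S. Ku. On the fragility of data attribution when learning is distributed. arXiv:2605.15520, 2026.
- B. Holmström. Moral hazard in teams. *Bell Journal of Economics*, 13(2), 1982.
- J. Komiyama, N. Mehta and A. Mortazavi. No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. *EC*, 2025.
- L. Lovén and S. Tarkoma. The endogeneity of miscalibration: impossibility and escape in scored reporting. arXiv:2605.07671, 2026.
- B. Pejó, M. Frank, K. Varga, P. Veliczky and G. Biczók. On the fragility of contribution evaluation in federated learning. *SaTML*, 2026.
- V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
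- Z. Wang. When individually calibrated models become collectively miscalibrated. arXiv:2605.18858, 2026.
- M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48(7), 2002.
- J. Zhou, Z. Zhang, X. Xu and J. Wu. Strategic calibration in LLM multi-agent systems: audited pivot scoring for truthful elicitation. arXiv:2610.33728, 2026.

## A Proof of Theorem 1

Up to a constant, the expected Brier loss of a forecast $q$ is $\frac12\mathbb E\|q-p\|^2$. In this appendix, "marginal" means conditional mean marginal.

For each coalition reached, we give a report rule under which some honest member has a negative marginal and no deviator does. The deviators keep that rule until the coalition changes, which happens by consistency. On the safety event, no deviator is ever excluded. In (a) and (b) exactly one member has a negative marginal, so on that event it is the one excluded.

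### A.1 Exchangeable pools

Let $v=\frac14\mathbb E\|b_1-b_2\|^2>0$. For coefficients $\theta$ summing to one, exchangeability gives
$$\tfrac12\,\mathbb E\big\|\textstyle\sum_j\theta_jb_j-p\big\|^2=v\,(\|\theta\|^2-1/n).$$

In a coalition of size $k\ge2$, agent $i$ picks a victim $j$ and reports $\frac13b_i+\frac23b_j$. The resulting values of $\|\theta\|^2$ are as follows.

| Coalition | $\Vert\theta\Vert^2$ |
|---|---|
| whole | $\frac1k+\frac{8}{9k^2}$ |
| without $i$ | $\frac1{k-1}$ |
| without $j$ | $\frac1{k-1}-\frac4{9(k-1)^2}$ |
| without a bystander | $\frac1{k-1}+\frac8{9(k-1)^2}$ |

The marginals of $i$ and of every bystander are at least $v\big(\frac1{k(k-1)}-\frac8{9k^2}\big)>0$. By the AM–GM inequality, the victim's marginal is
$$v\Big(\frac1{k(k-1)}-\frac4{9(k-1)^2}-\frac8{9k^2}\Big)\le\frac{v\,(1-2\sqrt{32}/9)}{k(k-1)}<0 .$$
Agent $i$ repeats this until it is alone. □

### A.2 Constant binary pools

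Truthful marginals are $w_j^2/(n-1)^2$, so the hypothesis says $|w_i|\ge M/2$.

*One step.* Suppose $m\ge1$ honest agents survive, with total error $\sigma$. Agent $i$ reports $p+s-\sigma$, which makes the coalition's total error $s$. The marginals of $i$ and of an honest $j$ are, respectively,
$$\frac{\sigma^2}{m^2}-\frac{s^2}{(m+1)^2}\qquad\text{and}\qquad\frac{(s-w_j)^2}{m^2}-\frac{s^2}{(m+1)^2}.$$
The first is nonnegative iff $|s|\le\frac{m+1}m|\sigma|$. The second is negative iff $s\ne0$ and
$$\frac1{m+1}<\frac{w_j}s<\frac{2m+1}{m+1}.$$

Let $j$ have the smallest $|w_j|$ among survivors of its sign, and suppose $|w_j|\le2|\sigma|$. Take $s=(1+\zeta)\frac{m+1}{2m+1}w_j$ with $\zeta>0$ small. The errors are distinct, so $j$ is the only honest agent with a negative marginal. The marginal of $i$ is nonnegative, and $|s|\le M$.

*The order of victims.* By symmetry assume $w_i<0$. Initially $\sigma=-w_i\in[M/2,M]$. While a survivor with negative error remains, proceed as follows.

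- If $\sigma\ge3M/2$, frame the survivor with the smallest positive error. One exists because $\sigma>0$.
- Otherwise, frame the survivor whose negative error is closest to zero.

Both steps keep $\sigma\in[M/2,5M/2]$, so $|w_j|\le2\sigma$ holds throughout. Once all errors are positive, frame the smallest each time; now $\sigma\ge w_j$. In every step $|s-\sigma|\le5M/2$, so the report is feasible.

*Sharpness.* By the two conditions above, a first framing requires $|w_j|<(2+\frac1{n-1})|w_i|$ for some $j\ne i$. Fix $\rho<1/2$ and a large odd $n$, and set $w_i=-\rho M$. Give half of the other agents error $M$, and half error $-M(1-\frac{2\rho}{n-1})$. The errors sum to zero and the requirement fails strictly. It still fails after a small zero-sum perturbation that makes them distinct. □

### A.3 General pools

Use the inner product $\langle x,x'\rangle=\frac12\mathbb E[x\cdot x']$ and its norm. Let $S$ be the set of honest survivors, with $|S|\ge2$. Put $k=|S|+2$, $\mu=\bar b_S$ and $u_j=b_j-\mu$.

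The $u_j$ sum to zero and are not all zero. So some $j$ has $u_j\ne0$ and
$$\tau=\langle\mu-p,u_j\rangle/\|u_j\|^2\ge0 .$$
The forecast $\mu+xu_j$ has expected loss $\|u_j\|^2(x+\tau)^2$, up to a constant.

*Case 1: $\tau>\frac1{2(k-1)}$.* Both colluders report $\mu$, so their marginals are zero. Removing $j$ moves $x$ from $0$ to $-\frac1{k-1}$, which strictly lowers the loss.

*Case 2: $\tau\le\frac1{2(k-1)}$.* The colluders report
$$\mu+2u_j\qquad\text{and}\qquad\mu-\big(1+(k-1)\tau\big)u_j.$$
Both are feasible by the range condition. The values of $x+\tau$ are as follows.

| Coalition | $x+\tau$ |
|---|---|
| whole | $\frac{1+\tau}k$ |
| without $j$ | $0$ |
| without the first colluder | $-\frac1{k-1}$ |
| without the second colluder | $\frac2{k-1}+\tau$ |

Since $0<\frac{1+\tau}k<\frac1{k-1}$, the marginal of $j$ is negative and both colluders' marginals are positive.

The construction applies to every $S$ with $|S|\ge2$, so it does not matter which honest agents are excluded. □

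## B Proof of Theorem 2

All constructions have $p_t=1/2$, so the labels are fair coins. Each $y_t$ is independent of $S_t$. The expected loss of a coalition is $1/4$ plus the square of its mean reported error. Write $k_t=|S_t|$.

### B.1 Zero tolerance

Fix a small $c>0$. Give each agent $j<n$ the error $w_j=jc$, and give agent $n$ the error $-\sum_{j<n}w_j$. Agent $n$ reports $1/2$, a misreport of size $cn(n-1)/2$.

The reported errors are distinct and nonnegative. In any coalition of size at least two, dropping the member with the largest reported error strictly lowers the mean error and leaves it nonnegative. There are finitely many coalitions, so that member's expected marginal is at most $-g$ for a fixed $g>0$.

For $j<n$, let $A_j$ be the expected number of rounds in which $k_t\ge2$ and $j$ is that member. Marginals are at most $1$. Summing (R3) for $j$ over $k$ therefore gives
$$gA_j-\sum_{j<l<n}A_l\le o(H).$$
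Downward induction on $j$ gives $A_j=o(H)$ for all $j<n$. These rounds include every round with $k_t\ge2$. □

### B.2 The price

Let $k_0=\lceil\sqrt n\,\rceil$, and define $c>0$ by $c^2=\epsilon k_0/(k_0-1)\le1/4$. Consider the reports $r_1=\frac12+c$ and $r_j=\frac12$ for all $j\ne1$.

For every $i\ne1$, these reports arise when $i$ alone deviates in the pool with
$$b_1=\tfrac12+c,\qquad b_i=\tfrac12-c,\qquad b_j=\tfrac12\ \text{ otherwise}.$$
The law of the transcript does not depend on $i$, and $\mathcal X=Hc^2/n^2$.

In a coalition of size $k\ge2$, agent 1 has expected marginal $-c^2/k^2$. For $k>k_0$,
$$\frac{c^2}{k^2}-\gamma_k=\frac{c^2(1-1/k)-\epsilon}{k(k-1)}>0 .$$
By (R3), agent 1 is served with $k_t>k_0$ in only $o(H)$ expected rounds. By (R2),
$$\mathbb E\sum_t\frac{\mathbf 1\{1\in S_t\}}{k_t^2}\le\frac H{n^2}+o(H).$$
Together these give $V_1\le k_0H/n^2+o(H)$. The weights sum to $H$, so some $i\ne1$ has
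$$V_i\ge\frac{H(1-k_0/n^2)}{n-1}-o(H)=\frac Hn+\frac{H(1-k_0/n)}{n(n-1)}-o(H).$$

Let this $i$ be the deviator. By (R1), its truthful weight is at most $H/n+o(H)$. Its gain in weight is therefore at least
$$\frac{H(1-k_0/n)}{n^2}-o(H)=\Big(1-\frac{k_0}n\Big)\Big(1-\frac1{k_0}\Big)\frac{\mathcal X}\epsilon-o(H).$$
The product of the two brackets is $1-\frac{k_0-1}n-\frac1{k_0}\ge1-\frac2{\sqrt n}$. The deviation costs $\alpha\mathcal X$, which proves the last claim. □

### B.3 Collateral exclusions

Let $Q=\lfloor\min\{n/4,f^2/(16\epsilon)\}\rfloor$. The hypotheses give $Q\ge f$, so $a=f/(2Q)\le1/2$. Take $Q$ honest *victims* with component $\frac12+a$, and $f$ deviators with component $0$. All remaining agents have component $\frac12$. The deviators report $\frac12$.

Consider a coalition of size $k\ge2Q$ containing $q\ge1$ victims. Each victim's expected marginal is the negative of
$$a^2\Big[\frac{q^2}{k^2}-\frac{(q-1)^2}{(k-1)^2}\Big]=\frac{a^2(k-q)(2qk-q-k)}{k^2(k-1)^2}\ge\frac{a^2q}{2k(k-1)} .$$
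The inequality uses $k-q\ge k/2$ and $2qk-q-k\ge q(k-1)$.

Let $q_t$ be the number of victims served, and put $q_0=2\epsilon/a^2=8\epsilon Q^2/f^2\le Q/2$. Summing (R3) over the victims gives, for each $k\ge2Q$,
$$\mathbb E\sum_t\mathbf 1\{k_t=k\}\,q_t(q_t-q_0)\le o(H).$$
For every $q$ we have $q(q-q_0)\ge q_0(q-q_0)$. Hence
$$\mathbb E\sum_t\mathbf 1\{k_t\ge2Q\}\,q_t\le q_0H+o(H).$$

If $k_t\ge2Q$, at least $Q-q_t$ honest agents are benched. Otherwise at least $n-f-2Q\ge Q$ are. The expected total is therefore at least $(Q-q_0)H-o(H)\ge QH/2-o(H)$. □

### B.4 Permanence

Fix a small $\vartheta>0$. Put $T_0=0$ and $T_j=\lfloor\vartheta^{\,n-j}H\rfloor$ for $1\le j<n$. Phase $j$ consists of the rounds in $(T_{j-1},T_j]$. In phase $j$, set $b_j=1$, $b_n=0$, and all other components to $\frac12$. After round $T_{n-1}$, all components equal $\frac12$. Agent $n$ always reports $\frac12$, so $\mathcal X\le\vartheta H$.

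Suppose $j$ is served during phase $j$ in a coalition of size $k\ge2$. The summand of (R3) then has mean
$$\frac1{4k^2}-\gamma_k\ \ge\ g:=\frac{1/4-2\epsilon}{n^2}>0.$$
Each earlier round contributes at least $-2$. Apply (R3) at $T=T_j$ and sum over $k$. The expected number of such rounds is at most $(2T_{j-1}+o(H))/g$.

In phase $j$, serving $j$ alone has excess loss $1/4$, while the full pool has excess loss $1/(4n^2)$. Apply (R2) at $T=T_j$. The expected number of rounds of phase $j$ with $S_t=\{j\}$ is at most
$$(T_j-T_{j-1})/n^2+4T_{j-1}+o(H).$$

By permanence, $j\in S_{T_j}$ implies that $j$ was served throughout phase $j$. Add the two bounds and divide by the length of the phase:
$$\Pr[j\in S_{T_j}]\le 1/n^2+O(\vartheta)+o(1),$$
where the constant in $O(\vartheta)$ depends only on $n$ and $\epsilon$.

Coalitions are nonempty. By a union bound, $S_t=\{n\}$ for all $t\ge T_{n-1}$ with probability at least $1-\frac{n-1}{n^2}-O(\vartheta)-o(1)$. Since $\frac{n-1}{n^2}<\frac1n$, a small enough $\vartheta\le\xi$ gives $V_n\ge(1-1/n)H$ for all large $H$.

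By (R1), the truthful weight is at most $H/n+o(H)$. The gain in utility is at least $[\chi_n(1-2/n)-\alpha\xi]H-o(H)$. This is linear in $H$ once $\xi$ is small enough. □

### B.5 Fractional weights

**Proposition.** *Assume binary Brier loss and $0<\epsilon\le1/9$. Let a rule serve arbitrary weights $\theta_t\in\Delta^{n-1}$. Suppose it gives each agent expected total weight at most $H/n+o(H)$ under truthful play. Suppose also that its expected regret to each pool $N\setminus j$ is at most $\epsilon H/n^2+o(H)$. If $\alpha\epsilon<\frac4{27}\chi$, then in some pool an agent with stake $\chi$ gains $\Omega(H)$ by lying.*

*Proof.* Use the pools of B.2 with $c=\frac32\sqrt\epsilon$. The pool $N\setminus1$ has no excess loss, so
$$c^2\,\mathbb E\sum_t\theta_{1,t}^2\le\epsilon H/n^2+o(H).$$
By Cauchy–Schwarz, agent 1 receives total weight at most $\frac{2H}{3n}+o(H)$. Some other agent therefore gains at least $\frac H{3n(n-1)}-o(H)$ in weight. As the deviator, it pays $\frac94\alpha\epsilon H/n^2$. □

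## C Proof of Theorem 3

**Lemma (Balance).** *Let $S$ be the outcome of the walk with rates $\lambda_e$. For every function $G$ on coalitions,*
$$\sum_e\lambda_e\,\mathbb E\big[G(S)-G(e(S))\big]=G(N)-\mathbb E\,G(S).$$

*Proof.* The number of steps is geometric and independent of the i.i.d. moves. With probability $1/(1+\Lambda)$ it is zero, and then $S=N$. Otherwise it is distributed as one plus a copy of itself. In that case $S$ has the law of $e(S')$, where $S'$ is a copy of $S$ and $e$ is an independent move. Hence
$$(1+\Lambda)\,\mathbb E\,G(S)=G(N)+\sum_e\lambda_e\,\mathbb E\,G(e(S)).$$
Rearranging gives the claim. □

**The wealth identity.** We have $|g_{e,t}|\le1+\epsilon/2\le3/2$ and $\eta\le1/3$. So $|\eta g_{e,t}|\le1/2$, and all accounts stay positive and bounded.

Let $\mathcal W_T$ be the total of all accounts in all ledgers once rounds $1,\dots,T$ have been posted. Then $\mathcal W_0=\kappa$, and round $t$ adds $\sum_e\lambda_eg_{e,t}$.

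Condition on the earlier rounds and on the reports and label of round $t$. This fixes $G_t$ and the rates, and $S_t$ still has the law of the walk. The lemma gives
$$\mathbb E\,\mathcal W_T=\kappa-\mathbb E\sum_{t\le T}\big[G_t(S_t)-G_t(N)\big].\tag{1}$$

**Part (a).** This is (1) together with $\mathcal W_T\ge0$.

**Part (b).** Since $G_t(N)-G_t(S_t)\le1$, identity (1) gives $\mathbb E\,\mathcal W_T\le\kappa+H\le2H$.

For $x\ge-1/2$ we have $\log(1+x)\ge x-x^2$. Apply this to account $e$ in each ledger. Bound each final balance by $\mathcal W_T$ and sum over the ledgers:
$$\sum_{t\le T}g_{e,t}\le\frac{D+1}\eta\log\frac{\mathcal W_T}{w_0}+\frac94\eta H .$$
The right side does not depend on $e$. By Jensen's inequality and $(D+1)\log(2H/w_0)\le\Gamma$, its expectation is at most $\Gamma/\eta+\frac94\eta H$.

If $H\ge4\Gamma$, this equals $3\sqrt{\Gamma H}$. If $H<4\Gamma$, the trivial bound $\frac32H$ is already at most $3\sqrt{\Gamma H}$.

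The expected number of steps in a round is $\mathbb E\Lambda\le2\eta H\le\frac43\sqrt{\Gamma H}$.

**Excess weight.** In the pooled-component model, $y_t$ has law $p_t$ given the components, the reports and $S_t$. Properness gives $\mathbb E\,L_t(S_t)\ge\mathbb E\,\ell(p_t,y_t)$. Substituting in (a),
$$\mathbb E\sum_t\Big[\frac1{|S_t|}-\frac1n\Big]\le\frac{\mathcal X+\kappa}\epsilon=\frac{\mathcal X}\epsilon+\frac\delta{n^2}.\tag{2}$$
Moreover $\frac1{|S|}-\frac1n\ge\frac{n-|S|}{n^2}$ for every coalition $S$. Hence
$$\mathbb E\sum_t(n-|S_t|)\le n^2\mathcal X/\epsilon+\delta.\tag{3}$$

**Part (c).** Truthful play has $\mathcal X=0$, so (3) gives the bound and (R1). Part (a) gives (R2). Part (b), applied to the drop moves, gives (R3).

**Part (d).** Under truthful play, (c) gives $V_i\ge(H-\delta)/n$. Under any deviation, (2) gives
$$V_i\le H/n+\mathcal X/\epsilon+\delta/n^2.$$
Since $1/n+1/n^2\le1$, the deviator's weight rises by at most $\mathcal X/\epsilon+\delta$. Its payments fall by exactly $\alpha\mathcal X$. This proves the inequality.

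**Part (e).** Substitute $\mathcal X\le f^2H/n^2$ in (3). □
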